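# A short proof of the maxiset theorem for integrated quadratic functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rivoirard and Tribouley (2008) determined the maxisets of the quadratic and the soft (local and global) thresholding estimators of $\int f^2$ in the white noise model. We give a short, self-contained proof of their theorem that treats all three procedures at once. It rests on a deterministic inequality, one Chernoff bound and one integral identity, and it gives the exact order of the risk at every square-integrable function. The same method shows that hard and soft thresholding have the same maxisets, which these authors left open.

**Key words and phrases:** Maxiset, oracle inequality, quadratic functional, thresholding, weak Besov space.

## 1. Introduction.

This paper is concerned with the estimation of $\theta=\int f^2$ from the observation of

$$Y_\epsilon(t)=\int_0^t f(x)\,dx+\epsilon W(t),\qquad t\in[0,1],\tag{1.1}$$

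where $W$ is a standard Brownian motion and $f\in\mathbb L_2([0,1])$.

The minimax theory of this functional goes back to Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Tribouley (2000) used global thresholding to adapt over dense Besov classes. Cai and Low (2005) used local thresholding to reach the minimax rate over sparse ones, and Cai and Low (2006) combined block and term-by-term thresholding. The maxiset approach (see Kerkyacharian and Picard (2000)) fixes a procedure and a rate, and asks for all functions at which that rate is attained. Rivoirard and Tribouley (2008), hereafter RT, proved that the answer is a Besov space for the quadratic procedure, and a weak Besov space for each soft thresholding procedure.

Their proof, the only one we know of, bounds the bias and the variance of each thresholded term. It uses a lemma of Cai and Low (2005) for the local procedure, and a separate argument, given in an online supplement, for the global one.

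We avoid these moment calculations by working pathwise. Call a block of coefficients *large* if its true energy exceeds half the threshold. Unless the noise is exceptional, a small block is discarded, and a large block is estimated by its unbiased estimator minus a positive quantity of the order of the threshold. Up to a remainder of order $\epsilon^2$, the error is therefore a centered quadratic statistic plus a term squeezed between two multiples of a deterministic number. Both inclusions of the theorem follow from this.

Sections 2, 3 and 4 describe the model, the function spaces and the procedures. The results are stated in Section 5, and Section 6 relates the argument to earlier work. The deterministic estimate on function spaces is proved in Section 7, and the statistical results in Section 8.

## 2. Model and problem.

We use the sequence form of (1.1) in a compactly supported orthonormal wavelet basis,

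$$y_{jk}=\beta_{jk}+\epsilon z_{jk},\qquad j\ge-1,\quad 1\le k\le n_j.$$

The $z_{jk}$ are independent standard Gaussian variables, $\theta=\sum_{j,k}\beta_{jk}^2$, and $2^j\le n_j\le \ell\, 2^j$ for a constant $\ell$.

Fix $0<\gamma<\infty$ and $\gamma\le\gamma'\le\infty$, and set

$$j_0(\epsilon)=\lceil-2\gamma\log_2\epsilon\rceil,\qquad j_1(\epsilon)=\lceil-2\gamma'\log_2\epsilon\rceil.$$

The target rate is $u^2(\epsilon)$. As in RT, $u:[0,1]\to\mathbb R_+$ is continuous and, for some $M>0$ and $\delta\ge\max(\gamma,1)$,

$$u(y)\,y^{\delta-2}\le M\,u(x)\,x^{\delta-2},\qquad 0<x\le y\le1.\tag{2.1}$$

The noise level ranges over $(0,\epsilon_0)$, where $\epsilon_0\in(0,1]$ is any fixed number with $u(\epsilon_0)>0$. This allows rates such as $\epsilon^r|\log\epsilon|^{r'}$, which vanish at $1$. Note that $j_0\ge1$.

The letters $c$ and $C$ stand for positive constants that depend on neither $f$ nor $\epsilon$, and $\|V\|=(\mathbb EV^2)^{1/2}$. Taking $y=\epsilon_0$ in (2.1) gives

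$$\max(\epsilon^2,\epsilon,\epsilon^{2-\gamma})\le\epsilon^{2-\delta}\le Cu(\epsilon).\tag{2.2}$$

**Definition 1.** *The maxiset of radius $R$ of an estimator $\hat\theta$ is*

$$MS(\hat\theta,u^2)(R)=\big\{f\in\mathbb L_2([0,1]):\ \|\hat\theta-\theta\|\le R\,u(\epsilon)\ \text{ for all }\epsilon\in(0,\epsilon_0)\big\}.$$

The equality $MS(\hat\theta,u^2)=\mathcal A$ means that every ball of either family lies in some ball of the other.

## 3. Function spaces.

### 3.1. Definitions.

We partition each level $j$ into *blocks* $B$, which carry a weight $w_B$ when $j\ge1$.

- In the **local** case ($*=L$), each coefficient is a block and $w_B=j$.
- In the **global** case ($*=G$), the whole level is one block and $w_B=\sqrt{j2^j}$.

Let $d_B$ be the size of $B$, and $b_B=\sum_{(j,k)\in B}\beta_{jk}^2$ its energy. A sum such as $\sum_{j\ge j_0}b_B$ runs over all blocks of the indicated levels. In both cases,

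$$j\le w_B\le 2^j\qquad\text{and}\qquad j\,d_B\le \ell\, w_B^2.\tag{3.1}$$

Put

$$S(\lambda)=\sum_{j\ge j_0(\lambda)}b_B\,1_{b_B\le\lambda^2w_B},\qquad H(\lambda)=\sum_{j\ge j_1(\lambda)}b_B.$$

**Definition 2.** *The **weak Besov ball** $W^*_\gamma(u)(R)$ consists of the functions with $\theta\le R^2$ and $S\le R^2u$ on $(0,\epsilon_0)$. The **Besov ball** $\mathcal B_{2,\gamma',\infty}(u)(R)$ consists of those with $\theta\le R^2$ and $H\le R^2u$ on $(0,\epsilon_0)$.*

**Remark 1.** RT work inside $\mathbb L_2$ but do not write the constraint $\theta\le R^2$. It leaves the spaces unchanged. It is needed for a ball to lie in a maxiset of fixed radius, because $S$ and $H$ ignore the levels $-1$ and $0$ while the variance of the estimators does not. It makes the opposite inclusion stronger. Since $S,H\le\theta$, adding to the range of $\lambda$ any set on which $u$ is bounded away from zero changes only the radii.

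### 3.2. Link with a truncated energy.

The risk will be governed by

$$\Delta(\epsilon)=\sum_{j_0(\epsilon)\le j<j_1(\epsilon)}\min(b_B,\epsilon^2w_B)+H(\epsilon).$$

**Property 1.** *Let $F(\epsilon)=\sup_{\epsilon\le\lambda<\epsilon_0}\max(S(\lambda),H(\lambda))/u(\lambda)$. Then*

$$\max(S(\epsilon),H(\epsilon))\le\Delta(\epsilon)\le C\,(F(\epsilon)+\theta)\,u(\epsilon).$$

## 4. Procedures of estimation.

Let $\tau=\kappa j$, where $\kappa$ is a large constant. Any $\kappa\ge(\ell+1100)^2$ will do; we have not tried to optimize this value. The statistic $U_B=\sum_{(j,k)\in B}(y_{jk}^2-\epsilon^2)$ has mean $b_B$ and variance $4\epsilon^2b_B+2\epsilon^4d_B$. All the procedures can be written as

$$\hat\theta=\sum_{j<j_0}U_B+\sum_{j_0\le j<j_1}(\eta_B-a_B),\qquad \eta_B=(U_B-\nu_Bt_B)\,1_{U_B>t_B}.\tag{4.1}$$

### 4.1. The quadratic procedure.

The estimator $\hat\theta^Q$ corresponds to $\gamma'=\gamma$, for which the second sum is empty.

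### 4.2. The local thresholding procedures.

A coefficient with $j_0\le j<j_1$ contributes to $\hat\theta^L$ the term

$$(y_{jk}^2-\mu\epsilon^2)1_{|y_{jk}|>\epsilon\sqrt\tau}-\epsilon^2\,\mathbb E\big[(z_{jk}^2-\mu)1_{|z_{jk}|>\sqrt\tau}\big].$$

Thus $t_B=(\tau-1)\epsilon^2$, $\nu_B=(\mu-1)/(\tau-1)$, and $a_B$ is the value of $\mathbb E\eta_B$ when $b_B=0$. The rule is *soft* if $\mu=\tau$ and *hard* if $\mu=0$.

### 4.3. The global thresholding procedures.

A level $B$ with $j_0\le j<j_1$ contributes to $\hat\theta^G$ the term

$$\sum_k\big(y_{jk}^2-(1+m2^{-j/2}\sqrt\tau)\,\epsilon^2\big)\,1_{U_B>\epsilon^2\sqrt{2^j\tau}}.$$

Thus $t_B=\epsilon^2\sqrt{2^j\tau}$, $\nu_B=m\,n_j2^{-j}$ and $a_B=0$. The rule is *soft* if the constant $m$ is positive and *hard* if $m=0$.

For both soft rules, $c\le\nu_B\le C$. For all the rules,

$$2\epsilon^2w_B\le\sqrt\kappa\,\epsilon^2w_B\le t_B\le\kappa\,\epsilon^2w_B.\tag{4.2}$$

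## 5. Main results.

### 5.1. Maxisets of the quadratic and soft thresholding procedures.

The following statement gathers Theorems 4 and 5 of RT.

**Theorem 1 (Rivoirard and Tribouley (2008)).** *Assume (2.1) with $\delta\ge\max(\gamma,1)$. For $*\in\{L,G\}$, let $\hat\theta^*$ be the soft thresholding estimator, with $\kappa$ large and any $m>0$. Then, for $\gamma\le\gamma'\le\infty$,*

$$MS(\hat\theta^*,u^2)=W^*_\gamma(u)\cap\mathcal B_{2,\gamma',\infty}(u).$$

*In particular, $MS(\hat\theta^*,u^2)=W^*_\gamma(u)$ if $j_1=\infty$, and $MS(\hat\theta^Q,u^2)=\mathcal B_{2,\gamma,\infty}(u)$.*

For $u(\epsilon)=\epsilon^r$ with $0<r\le1$ and $\gamma\le2-r$, condition (2.1) holds with $\delta=2-r$. The two spaces are then $W^*_{2-r,\gamma}$ and $\mathcal B_{2,\infty}^{r/(4\gamma')}$ in the notation of RT, which gives their Theorems 1 and 2.

### 5.2. Extension to hard thresholding.

In their Remark 4, RT note that the maxisets of the hard rules contain those of the soft rules, and ask whether they are strictly larger. They are not.

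**Theorem 2.** *Under the same assumptions on $u$ and $\kappa$, let $\hat\theta^*$ be the hard thresholding estimator. A function $f$ belongs to $MS(\hat\theta^*,u^2)(R)$ for some $R$ if and only if $f\in W^*_\gamma(u)\cap\mathcal B_{2,\gamma',\infty}(u)$.*

This by-product is proved in Section 8.5 and is not used for Theorem 1.

## 6. Connections with earlier results.

Several ingredients are classical. Comparing a thresholding rule with an oracle that knows the large coefficients is due to Donoho and Johnstone (1994). Splitting at half the threshold is a familiar device; see Donoho, Johnstone, Kerkyacharian and Picard (1996). The Laplace transform bound in Lemma 2 is standard; see Laurent and Massart (2000) and Birgé (2001). The upper bound $\min(2\tau\epsilon^2,\beta_{jk}^2)$ for the bias of the soft local rule is in Lemma 1 of Cai and Low (2005). Property 1 is an integral version of the dyadic summation in Propositions 2 and 4 of RT, a type of argument also found in Cohen, DeVore, Kerkyacharian and Picard (2001). None of these results is assumed below.

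The simplification comes from Lemma 1, a two-sided inequality between real numbers. Together with one Chernoff bound, it replaces the separate estimates of the variance, of the bias from above and of the bias from below that underlie Propositions 1 and 3 of RT. Blocks near the threshold need no special treatment, because the lemma gives the same conclusion whether a large block is kept or discarded. The lemma involves neither the size of the block nor any continuity of the rule, so the local and global cases have a single proof.

## 7. Proof for the result on function spaces.

We prove Property 1. The first inequality holds term by term. For the second, direct integration shows that

$$\min(b,\epsilon^2w)=\int_\epsilon^\infty b\,1_{b\le\lambda^2w}\,\frac{2\epsilon^2}{\lambda^3}\,d\lambda,\qquad b\ge0,\ w>0.$$

Sum this identity over the blocks with $j\ge j_0(\epsilon)$. For $\lambda\ge\epsilon_0$, the sum of the terms $b_B1_{b_B\le\lambda^2w_B}$ is at most $\theta$. For $\epsilon\le\lambda<\epsilon_0$ we have $j_0(\lambda)\le j_0(\epsilon)$, so that sum is at most $S(\lambda)$, and $S(\lambda)\le F(\epsilon)Mu(\epsilon)(\lambda/\epsilon)^{2-\delta}$ by (2.1). Hence

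$$\Delta(\epsilon)\le H(\epsilon)+\frac{2M}{\delta}F(\epsilon)u(\epsilon)+\frac{\epsilon^2}{\epsilon_0^2}\,\theta.$$

It remains to use $H(\epsilon)\le F(\epsilon)u(\epsilon)$ and (2.2). $\square$

## 8. Proofs for the results on the statistical procedures.

### 8.1. Preliminary results.

**Proposition 1.** *For both soft rules, all $\gamma\le\gamma'\le\infty$, all $f\in\mathbb L_2([0,1])$ and all $\epsilon\in(0,1)$,*

$$c\,\big(\Delta(\epsilon)+\epsilon\sqrt\theta+\epsilon^{2-\gamma}\big)\le\|\hat\theta-\theta\|\le C\,\big(\Delta(\epsilon)+\epsilon\sqrt\theta+\epsilon^{2-\gamma}\big).$$

This will follow from two lemmas about one block at a level $j\ge1$. Dropping the subscript $B$, set

$$\xi=U-b,\qquad \zeta=|\xi|\,1_{|\xi|>(b+t)/4},\qquad e=b-\eta+\xi\,1_{b>t/2}.$$

Here $\xi$ is the noise and $\zeta$ is its exceptional part. The variable $e$ is the error $b-\eta$, with the noise removed when the block is large.

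**Lemma 1.** *Let $\nu>0$, $c_\nu=\min(\nu,1/8)$ and $C_\nu=11+4\nu$. For every value of $\xi$,*

$$c_\nu\min(b,t)-C_\nu\zeta\le e\le C_\nu\min(b,t)+C_\nu\zeta.$$

**Lemma 2.** *For every $b\ge0$, $\ \|\zeta\|\le 2^7\epsilon^24^{-j}$.*

### 8.2. Proof of Theorem 1.

Let $f\in MS(\hat\theta^*,u^2)(R)$. By Property 1 and Proposition 1, $\max(S,H)\le\Delta\le CRu$ on $(0,\epsilon_0)$. Proposition 1 at $\epsilon=\epsilon_0/2$ also gives $\sqrt\theta\le CR$. So $f$ lies in both balls of Definition 2, with a radius depending only on $R$.

Conversely, let $f$ lie in both balls of radius $R$. Then $F\le R^2$ and $\theta\le R^2$, so $\Delta\le CR^2u$ by Property 1. Proposition 1 and (2.2) give $\|\hat\theta^*-\theta\|\le C(R^2+R+1)u(\epsilon)$.

The two special cases follow because $H=0$ when $\gamma'=\infty$, and $S\le H$ when $\gamma'=\gamma$. $\square$

### 8.3. Proofs of the lemmas.

*Proof of Lemma 1.* There are three cases.

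(i) Suppose $|\xi|\le(b+t)/4$ and $b\le t/2$. Then $U\le7t/8$, so $\eta=0$ and $e=b=\min(b,t)$.

(ii) Suppose $|\xi|\le(b+t)/4$ and $b>t/2$. Then $U\ge(3b-t)/4>t/8$. Hence $e=U-\eta$ either equals $U\in(t/8,t]$ or equals $\nu t$. The claim follows since $\min(b,t)\le t\le2\min(b,t)$.

(iii) Suppose $|\xi|>(b+t)/4$. Then $|\xi|=\zeta$ and $b+t<4\zeta$. Hence $|e|\le2b+|\nu|t+2\zeta\le(10+4|\nu|)\zeta$, while $c_\nu\min(b,t)\le\zeta$. $\square$

*Proof of Lemma 2.* After dividing $b,t,\xi,\zeta$ by $\epsilon^2$, we may take $\epsilon=1$. Then $U+d$ is a noncentral chi-square variable with $d$ degrees of freedom and noncentrality $b$. For $|s|\le1/4$,

$$\log\mathbb E\exp(s\xi)=d\Big(-\tfrac12\log(1-2s)-s\Big)+\frac{2s^2b}{1-2s}\le2s^2d+4s^2b.$$

Take $s=j/(32w)$, which is at most $1/32$ by (3.1). Multiply the inequalities

$$\xi^2\le8s^{-2}\exp(s|\xi|/2),\qquad 1_{|\xi|>(b+t)/4}\le\exp\big(s|\xi|/2-s(b+t)/8\big),$$

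and use $\exp(s|\xi|)\le\exp(s\xi)+\exp(-s\xi)$. This gives

$$\mathbb E\zeta^2\le16s^{-2}\exp\big(2s^2d+4s^2b-sb/8-st/8\big).$$

Now $4s^2b\le sb/8$. By (3.1) and (4.2), we have $16s^{-2}\le2^{14}4^j$ and

$$2s^2d-\frac{st}8\le\frac{\ell j}{512}-\frac{\sqrt\kappa\, j}{256}\le-\frac{1100}{256}\,j\le-j\log64.$$

Therefore $\mathbb E\zeta^2\le2^{14}16^{-j}$. $\square$

### 8.4. Proof of Proposition 1.

Write $\Delta=\Delta(\epsilon)$ and $\mathcal E=\|\hat\theta-\theta\|$. Let $\mathcal K$ consist of the blocks with $j<j_0$ and the large blocks, that is, those with $j_0\le j<j_1$ and $b_B>t_B/2$. This set is finite, since $t_B/2\ge\epsilon^2$ and $\theta<\infty$. Put $X=\sum_{B\in\mathcal K}\xi_B$. As $\mathcal K$ is deterministic and the blocks are independent,

$$\mathbb EX=0,\qquad\|X\|^2=\sum_{B\in\mathcal K}\big(4\epsilon^2b_B+2\epsilon^4d_B\big).\tag{8.1}$$

When $b=0$ we have $e=-\eta$, so the two lemmas give $|a_B|\le C\epsilon^24^{-j}$. There are at most $\ell2^j$ blocks at level $j$. By Lemma 2 and the triangle inequality, the variable $Z=\sum_{j_0\le j<j_1}(\zeta_B+|a_B|)$ thus satisfies $\|Z\|\le C\epsilon^2$. By (4.1),

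$$\theta-\hat\theta+X=\sum_{j_0\le j<j_1}(e_B+a_B)+H(\epsilon).$$

The series here and in (4.1) converge absolutely almost surely, because $|e_B|\le C(b_B+\zeta_B)$. Lemma 1 and (4.2) now yield the key inequality

$$c\,\Delta-CZ\ \le\ \theta-\hat\theta+X\ \le\ C\Delta+CZ.\tag{8.2}$$

Finally, the number $N$ of coefficients with $j<j_0$ satisfies $\frac12\epsilon^{-2\gamma}\le N\le2\ell\,\epsilon^{-2\gamma}$.

*The upper bound.* By (4.2), a large block contributes exactly $\epsilon^2w_B$ to $\Delta$. By (3.1), $\epsilon^4d_B\le\ell(\epsilon^2w_B)^2$. So (8.1) gives

$$\|X\|^2\le4\epsilon^2\theta+2N\epsilon^4+2\ell\Delta^2.$$

By (8.2), $\mathcal E\le\|X\|+C\Delta+C\epsilon^2$, and the upper bound follows.

*The lower bound.* The two sums in (4.1) are independent, so $\mathcal E^2$ is at least the variance of the first, which is at least $2N\epsilon^4$. Thus $\epsilon^2\le\epsilon^{2-\gamma}\le\mathcal E$, and so $\|Z\|\le C\mathcal E$. Taking expectations in (8.2) gives $\Delta\le C\mathcal E$. Taking norms in (8.2) then gives $\|X\|\le C\mathcal E$. By (4.2), a block outside $\mathcal K$ contributes at least $b_B/\kappa$ to $\Delta$. Hence, by (8.1),

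$$4\epsilon^2\theta\le\|X\|^2+4\kappa\epsilon^2\Delta\le C\mathcal E^2.$$

All three terms are bounded by $C\mathcal E$. This proves Proposition 1 and completes the proof of Theorem 1. $\square$

### 8.5. Proof of Theorem 2.

For the hard rules, $-1/j\le\nu\le0$. Cases (i)–(iii) in the proof of Lemma 1 give respectively $e=b$, $-t/j\le e\le t$, and $|e|\le14\zeta$ with $b\le4\zeta$. In every case,

$$b\,1_{b\le t/2}-\frac2j\min(b,t)-18\zeta\le e\le2\min(b,t)+18\zeta.\tag{8.3}$$

As in Section 8.4, it follows that $\|Z\|\le C\epsilon^2$ and $|\theta-\hat\theta+X|\le C\Delta+CZ$. So the upper bound of Proposition 1 still holds, and the "if" part follows as in Section 8.2.

Conversely, let $f\in MS(\hat\theta^*,u^2)(R)$. Sum the left inequality of (8.3) over the blocks with $j_0\le j<j_1$, add $H(\epsilon)$, and take expectations. Since $t_B/2\ge\epsilon^2w_B$, we obtain

$$\max(S(\epsilon),H(\epsilon))\le Ru(\epsilon)+C\epsilon^2+\frac{2\kappa}{j_0(\epsilon)}\Delta(\epsilon).$$

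Now $j_0(\epsilon)\to\infty$ as $\epsilon\to0$. By Property 1 and (2.2), there is therefore an $\epsilon_1\in(0,\epsilon_0)$ such that

$$\frac{\max(S(\lambda),H(\lambda))}{u(\lambda)}\le R+C+\frac{F(\lambda)+\theta}2,\qquad0<\lambda\le\epsilon_1.$$

The function $F$ is nonincreasing, and it is finite by (2.2) and $S,H\le\theta$. For $\epsilon<\epsilon_1$, taking the supremum over $\lambda\in[\epsilon,\epsilon_1]$ gives

$$F(\epsilon)\le F(\epsilon_1)+R+C+\frac{F(\epsilon)+\theta}2.$$

Hence $F$ is bounded, which means that $f\in W^*_\gamma(u)\cap\mathcal B_{2,\gamma',\infty}(u)$. $\square$
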